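# Counting Competing Models: How Many Nearby Rivals Overturn a Paradigm?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent keeps her subjective model until the Bayes factor of a competing model exceeds a threshold $\alpha$. Ba (2022) shows that a robust model can withstand fewer than $\alpha$ competitors, while slightly more can overturn even the true model. This paper asks how much a competitor should count when it differs only slightly from the incumbent. I measure distance by the largest log ratio of predicted densities and of prior weights, capped at one. If $\epsilon_k$ is the $k$-th largest distance, the *effective number* of competitors is $K_{\rm eff}=\max\{1,\max_k k\epsilon_k^2\}$. A model with a strict self-confirming equilibrium and a suitable prior persists if $\alpha$ exceeds $K_{\rm eff}$ by a factor of order $\log^4(\alpha N)$, where $N$ bounds the number of parameters of each competitor. Conversely, if $K_{\rm eff}$ exceeds $\alpha$ by a factor of order $\log^2\alpha$, then any atomless model is surely abandoned for suitably chosen competitors at no greater distances. Up to these factors, it takes $\alpha/\epsilon^2$ competitors at distance $\epsilon$ to force a paradigm shift. The proof brings discrepancy theory to bear on likelihood-ratio martingales.

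**Keywords:** model switching, competing models, self-confirming equilibrium, Ville's inequality, discrepancy

# 1 Introduction

Most challenges to an established theory are modest. A critic seldom proposes a new view of the world. More often she keeps the theory and adjusts a few of its probabilities. Such amendments are cheap, and a decision maker may face very many of them. When do they add up to a paradigm shift?

Ba (2022) provides a framework for this question. Her agent learns within one model and switches when another has a Bayes factor above $\alpha>1$. A model *persists* if, with positive probability, it is eventually kept forever. With one competitor, she finds that robustness to nearby models is equivalent to robustness to all models. With $K$ competitors, her characterization continues to hold if $\alpha>K$. She also shows by example that more than $\alpha+1$ competitors can permanently displace the true model.

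The condition $\alpha>K$ counts every competitor as one, however close it is to the incumbent. There is an apparent reason for this. A competitor that is arbitrarily close to the truth can still trigger a switch with probability almost $1/\alpha$, the most that any competitor can achieve. It only takes longer to do so. I show that closeness matters nonetheless, because it limits how well competitors can divide the possible histories among themselves.

Say that a competitor is within $\epsilon$ of the incumbent if their predicted densities and prior weights agree up to a factor $e^{\epsilon}$. Order the distances as $\epsilon_1\ge\epsilon_2\ge\cdots$, after capping them at one, and put

$$K_{\rm eff}=\max\{1,\ \max_k k\epsilon_k^2\}.$$

Theorem 1 considers a model with a strict self-confirming equilibrium and an entrenched prior. Such a model persists against any competitors with at most $N$ parameters each, provided that $\alpha$ exceeds $K_{\rm eff}$ by a factor of order $\log^4(\alpha N)$. The actual number of competitors plays no further role. Theorem 2 is a converse for models with atomless predictions. For every profile of distances whose effective number exceeds $\alpha$ by a factor of order $\log^2\alpha$, some competitors within those distances displace the model on every history. For fixed $N$, the threshold needed for protection is therefore $K_{\rm eff}^{1+o(1)}$.

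Persistence asks only for a positive probability, and that probability may be small. Theorem 3 bounds it for a fixed number of competitors of bounded size, as their distances shrink. With a sufficiently entrenched prior and $\alpha>2$, the union bound $1-K/\alpha$ can be replaced in the limit by the product $(1-2/\alpha)^K$. The probability remains positive for every $\alpha>1$.

The notion of distance matters. Any number of competitors above $\alpha+1$ can overturn an atomless model while being arbitrarily close to it in total variation (Proposition 1). Their strength comes from sharp disagreements about rare events.

Section 2 sets up the model and Section 3 contains the main results. Section 4 examines weaker notions of proximity, Section 5 gives an application, and Section 6 concludes. Auxiliary lemmas are in Appendix A and proofs in Appendix B.

## Related Literature

The closest results are Theorem 6 and Example 4 of Ba (2022), whose framework I use. Her condition $\alpha>K$ is the best general guarantee I know. Theorem 1 improves on it when $K_{\rm eff}$ is smaller than $K$ by more than the logarithmic factor. Her result remains stronger for distant competitors, and it needs neither strictness nor a bound on $N$. Cho and Kasa (2015) and Fudenberg and Lanzani (2023) study other criteria for the survival of misspecified models. In Schwartzstein and Sunderam (2021), a persuader proposes a model after seeing the data. Here all competitors are fixed in advance.

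Likelihood-ratio martingales and the inequality of Ville (1939) are the basis of anytime-valid inference, surveyed by Ramdas et al. (2023). In that language, I ask how many tests against nearby alternatives are needed to make a false rejection certain.

The proof of Theorem 1 follows the partial coloring method of Beck (1981), Spencer (1985), and Lovett and Meka (2015). Those results lose a constant factor in the exponent of a tail bound, which here would replace $\alpha$ by a smaller power of $\alpha$. I use a rounding lemma whose loss is arbitrarily small and which applies to mixtures of likelihoods. It combines pessimistic estimators (Raghavan, 1988) with an eigenvalue count like the one behind sub-isotropic rounding (Bansal and Garg, 2017; Bansal, 2019). Pesenti and Vladu (2023) use related second-order arguments. The control of partial sums borrows chaining with truncation from Ossiander (1987). Theorem 3 uses Royen's (2014) extension of the inequality of Šidák (1967).

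# 2 Framework

## 2.1 Environment and Models

In each period $t=1,2,\dots$, an agent chooses $a_t$ from a finite set $\mathcal A$. She then observes an outcome $y_t$ in a Euclidean space or a compact subset of one, drawn from a density $q^*(\cdot|a_t)$. She receives $u(a_t,y_t)$ and discounts at $\delta<1$.

A model $\theta$ consists of a finite parameter set $\Omega^\theta$ and densities $q^\theta(\cdot|a,\omega)$. It comes with a full-support prior $\pi^\theta$. All densities are positive with respect to a common measure, and payoffs are integrable under each of them. A model is *atomless* if all the distributions it predicts are atomless. The likelihood of the first $t$ outcomes is

$$l_t^\theta=\sum_{\omega\in\Omega^\theta}\pi^\theta(\omega)\prod_{s\le t}q^\theta(y_s|a_s,\omega).$$

Write $l_t^*$ for their likelihood under $q^*$.

## 2.2 The Switcher's Problem

The agent starts with an incumbent $\theta$ and entertains competitors $\theta^1,\dots,\theta^K$. After each outcome she checks whether some model's likelihood exceeds $\alpha$ times that of her current model. If so, she switches to a model of maximal likelihood. She acts optimally given her current model and its posterior, without anticipating future switches. The incumbent *persists* if, with positive probability, it is her model in all sufficiently late periods.

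Say that $\omega$ is *confirmed at $a$* if $q^\theta(\cdot|a,\omega)=q^*(\cdot|a)$.

**Definition 1.** Action $\hat a$ is a *strict self-confirming equilibrium* (strict SCE) under $\theta$ if it is the unique optimal action at some belief supported on parameters confirmed at $\hat a$.

A uniformly strict SCE in the sense of Ba (2022) has this property for every $\delta$, because the agent's problem is static at a degenerate belief.

## 2.3 The Effective Number of Competitors

**Definition 2.** A competitor $\theta'$ is *within $\epsilon$* of $\theta$ if there is a map $\phi:\Omega^{\theta'}\to\Omega^\theta$ such that, for all $y,a,\omega',\omega$,

$$\left|\ln\frac{q^{\theta'}(y|a,\omega')}{q^\theta(y|a,\phi(\omega'))}\right|\le\epsilon,\qquad \left|\ln\frac{\pi^{\theta'}(\phi^{-1}(\omega))}{\pi^\theta(\omega)}\right|\le\epsilon .$$

Its *distance* is the least such $\epsilon$, or infinity if there is none.

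Cap the distances at one and order them as $\epsilon_1\ge\dots\ge\epsilon_K$. The *effective number* of competitors is $K_{\rm eff}=\max\{1,\max_k k\epsilon_k^2\}$. It is at most $K$, and it satisfies

$$\#\{k:\epsilon_k\ge\epsilon\}\le K_{\rm eff}/\epsilon^2\quad\text{for all }\epsilon>0. \tag{1}$$

Throughout, $N$ bounds the number of parameters of each competitor, and

$$\Lambda=2+\ln(\alpha N).$$

## 2.4 Discussion of Modeling Choices

**Distance.** Definition 2 limits how much a single observation can favor a competing parameter over its counterpart. It is more demanding than the Prokhorov proximity used by Ba (2022), for a reason given in Section 4. A shift of size $\epsilon$ in the location of standard logistic noise is within $\epsilon$. A shift in the mean of normal noise is at infinite distance. Such competitors are allowed, but they count in full.

**Individual strength.** A small distance does not make a single competitor harmless.

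**Example 1.** There is one action, and the incumbent correctly predicts that $y$ is uniform on $[0,1]$. Let $g_k(y)\in\{-1,1\}$ encode the $k$-th binary digit of $y$, and let competitor $k$ predict the density $1+\eta g_k$, where $0<\eta<1$. Its Bayes factor is a martingale that tends to zero and overshoots $\alpha$ by a factor of at most $1+\eta$. By optional stopping, it exceeds $\alpha$ at some time with probability between $1/((1+\eta)\alpha)$ and $1/\alpha$. These events are independent across $k$. The probability of never switching thus tends to $(1-1/\alpha)^K$ as $\eta\to0$.

# 3 Robustness against Many Competitors

## 3.1 A Sufficient Condition

**Theorem 1.** *Suppose $\theta$ admits a strict SCE. There are a full-support prior $\pi^\theta$ and a constant $C_\theta$ with the following property. For every $\alpha>1$ and every finite set of competitors, with arbitrary priors and at most $N$ parameters each, if*

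$$\alpha\ge C_\theta\,K_{\rm eff}\,\Lambda^4,$$

*then with positive probability the agent never switches.*

The prior and the constant depend on the incumbent and the decision problem. They do not depend on $\alpha$, $N$, or the competitors.

The intuition is a count of degrees of freedom. A competitor at distance $\epsilon$ moves its log Bayes factor by at most about $\epsilon$ per period. It therefore needs about $1/\epsilon^2$ periods to have a fair chance of reaching the threshold. On a typical sample, about $K/\alpha$ of $K$ such competitors succeed. Each observation gives us one degree of freedom with which to modify the sample. When $K/\alpha$ is small relative to $1/\epsilon^2$, there is enough freedom to hold back the successful competitors without helping the others.

The following lemma makes this precise. For i.i.d. outcomes, write $S_t(f)=\sum_{s\le t}f(y_s)$.

**Lemma 1.** *Let $y_1,y_2,\dots$ be i.i.d. Suppose that:*

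1. *for $k=1,\dots,K$, $F_k$ is a list of at most $N$ measurable real functions with $\mathbb Ee^{f}\le1$, carrying positive weights $\pi_k(f)$ that sum to at most one;*
2. *$\epsilon_k\in[0,1]$, and either $\epsilon_k=1$ or $|f|\le\epsilon_k$ for all $f\in F_k$;*
3. *$\kappa\ge1$ and $\#\{k:\epsilon_k\ge\epsilon\}\le\kappa/\epsilon^2$ for all $\epsilon>0$;*
4. *$\mathcal H$ is a finite list of measurable real functions with $\mathbb Ee^h<1$.*

*There are an absolute constant $C_0\ge1$ and a constant $H\ge1$, depending only on the numbers $\mathbb Ee^h$, such that the following holds. If $\alpha>1$ and $\alpha\ge C_0\kappa\Lambda^4$, then with positive probability*

$$\sum_{f\in F_k}\pi_k(f)e^{S_t(f)}\le\alpha\quad\text{and}\quad e^{S_t(h)}\le H\qquad\text{for all }t,\ k,\text{ and }h\in\mathcal H .$$

The lists $F_k$ represent the competitors. The list $\mathcal H$ keeps the incumbent's posterior near its equilibrium belief, so that the agent's action never changes.

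## 3.2 A Necessary Condition

The effective number cannot be replaced by a substantially smaller count.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\theta$ be an atomless model with any full-support prior. Let $\alpha>1$ and $1\ge\epsilon_1\ge\dots\ge\epsilon_K>0$ satisfy*

$$\max_k k\epsilon_k^2\ge C\alpha(2+\ln\alpha)^2 .$$

*Then there are $K$ competitors, each with $2|\Omega^\theta|$ parameters and the $k$-th within $\epsilon_k$ of $\theta$, such that on every history the agent leaves $\theta$ by a fixed date and never returns.*

The construction uses no knowledge of the true distribution or the payoffs. It divides the outcome space into cells and lets each competitor tilt the cell probabilities in a random direction. With enough competitors, every possible sample of a certain length favors one of them. Each competitor also contains a copy of the incumbent, which prevents a return.

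**Corollary 1.** *Let $\theta$ be atomless and admit a strict SCE, and give it the prior of Theorem 1. Suppose $N\ge2|\Omega^\theta|$, $\alpha\ge C_\theta\Lambda^4$, and $0<\epsilon\le1$. Let $K^*$ be the least number of competitors, each within $\epsilon$ and with at most $N$ parameters, against which $\theta$ can fail to persist. Then*

$$\frac{\alpha}{C_\theta\Lambda^4\,\epsilon^2}<K^*\le\left\lceil\frac{C\alpha(2+\ln\alpha)^2}{\epsilon^2}\right\rceil .$$

This follows from the two theorems, since $K_{\rm eff}\le\max\{1,K\epsilon^2\}$. For fixed $\alpha$ and $N$ in this range, $K^*$ is exactly of order $\epsilon^{-2}$.

## 3.3 The Probability of Persistence

Theorem 1 requires a large threshold and gives no lower bound on the probability of persistence. The next result addresses both points when $K$ and $N$ are fixed and the competitors are very close. Let $B$ be a standard Brownian motion, and define

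$$\vartheta=\mathbb P\big(|B(u)|\le\tfrac12\ln\alpha+\tfrac u2\text{ for all }u\ge0\big),\qquad s=\max\{1-2/\alpha,\ \vartheta^N\}.$$

For every $\alpha>1$ we have $\vartheta>0$, and hence $s>0$.

**Theorem 3.** *Suppose $\theta$ admits a strict SCE, and fix $\alpha>1$, $K$, $N$, and $\gamma>0$. There are a full-support prior $\pi^\theta$ and $\epsilon>0$ such that, against any $K$ competitors within $\epsilon$ that have at most $N$ parameters each, the agent never switches with probability at least $s^K-\gamma$.*

Compare this with the limit $(1-1/\alpha)^K$ in Example 1. For large $\alpha$, the best coordination among $K$ very close competitors does little more than $2K$ independent attempts. The reason is that the log-likelihoods become Gaussian, and the event that a given competitor fails is convex in them.

# 4 Weaker Notions of Proximity

The results depend on Definition 2 holding for every outcome, including rare ones.

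**Proposition 1.** *Let $\theta$ be atomless, with any full-support prior. Let $K>\alpha+1$ and $0<\eta\le1$. There are $K$ competitors, each with $2|\Omega^\theta|$ parameters, against which $\theta$ does not persist. Each competing parameter agrees with a counterpart in $\theta$ outside a set of probability $\eta$, and the priors aggregate to $\pi^\theta$.*

The construction places Ba's overfitting example inside a rare event. These competitors are arbitrarily close to $\theta$ in total variation, and hence in the Prokhorov metric. Together with Theorem 3, this separates local from global robustness.

**Corollary 2.** *Let $\theta$ be atomless and admit a strict SCE. Fix $K>\alpha+1$ and $N\ge2|\Omega^\theta|$, and consider sets of $K$ competitors with at most $N$ parameters each. At every prior, $\theta$ fails to persist against some such set. At some prior and for some $\epsilon>0$, it persists against every such set within distance $\epsilon$.*

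The results also depend on competitors being mixtures of stationary predictions. Lemma 1 is false for general martingales with small increments.

**Example 2.** Outcomes are fair coin tosses $y_t\in\{-1,1\}$. Consider $K>\alpha$ forecasters whose predictions may depend arbitrarily on the history. Let $M^1,\dots,M^K$ be their likelihood ratios against the truth. In each period, let $M^i\ge M^j$ be the two largest. Forecaster $i$ tilts the truth by $1+\eta(M^j/M^i)y$, forecaster $j$ tilts it by $1-\eta y$, and the others predict correctly. All tilts lie in $[1-\eta,1+\eta]$, and $\sum_kM^k=K$ at all times. Bounded martingales converge, so the amount $\eta M^j$ at stake tends to zero. The largest ratio then tends to $K>\alpha$ almost surely, however small $\eta>0$ is.

# 5 Application

Consider the overconfident worker of Ba (2022, Example 2). He chooses effort $a\in\{0,1,2,3\}$ at cost $a^2/2$. Output is normal with mean $2(a+1)$. He believes that its mean is $(a+3)\omega$ for some $\omega\in\{1,2,3\}$. His model is atomless, and the inefficient effort $a=1$ is a strict SCE supported by $\omega=1$.

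Suppose that his colleagues offer a catalogue of amendments. Fix $N\ge6$ and a nonincreasing sequence $(\epsilon_k)$ in $(0,1]$. A finite catalogue is *admissible* if its $k$-th entry is within $\epsilon_k$ of his model and has at most $N$ parameters. The condition $\alpha>K$ protects him only against catalogues of bounded length. The effective number tells us exactly when length is irrelevant.

**Proposition 2.** *There are a threshold and a prior at which the worker's model persists against every admissible catalogue if and only if $\sup_k k\epsilon_k^2<\infty$.*

If successive amendments shrink like $k^{-1/2}$, a single finite threshold allows overconfidence to survive any number of them. If they shrink like $k^{-p}$ with $p<1/2$, a long enough catalogue can force him to abandon his model at any threshold.

# 6 Concluding Remarks

Competing models should be counted by the square of their distance from the incumbent. Up to logarithmic factors, the resulting effective number determines the threshold that protects an atomless model with a strict SCE.

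I have not determined the exact logarithmic factors, or whether the dependence on $N$ in Theorem 1 can be removed. The proofs of persistence also rely on the agent repeating one action. They do not cover self-confirming equilibria in which she keeps moving among several actions.

# References

Ba, C. (2022): "Robust Model Misspecification and Paradigm Shifts," arXiv:2106.12727, version of March 5, 2022. Later versions are titled "Robust Misspecified Models."

Bansal, N. (2019): "On a Generalization of Iterated and Randomized Rounding," *Proceedings of STOC*; arXiv:1811.01597.

Bansal, N. and S. Garg (2017): "Algorithmic Discrepancy Beyond Partial Coloring," *Proceedings of STOC*.

Beck, J. (1981): "Roth's Estimate of the Discrepancy of Integer Sequences Is Nearly Sharp," *Combinatorica*, 1, 319–325.

Cho, I.-K. and K. Kasa (2015): "Learning and Model Validation," *Review of Economic Studies*, 82, 45–82.

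Fudenberg, D. and G. Lanzani (2023): "Which Misspecifications Persist?" *Theoretical Economics*, 18, 1271–1315.

Lovett, S. and R. Meka (2015): "Constructive Discrepancy Minimization by Walking on the Edges," *SIAM Journal on Computing*, 44, 1573–1582.

Ossiander, M. (1987): "A Central Limit Theorem under Metric Entropy with $L_2$ Bracketing," *Annals of Probability*, 15, 897–919.

Pesenti, L. and A. Vladu (2023): "Discrepancy Minimization via Regularization," *Proceedings of SODA*.

Raghavan, P. (1988): "Probabilistic Construction of Deterministic Algorithms: Approximating Packing Integer Programs," *Journal of Computer and System Sciences*, 37, 130–143.

Ramdas, A., P. Grünwald, V. Vovk, and G. Shafer (2023): "Game-Theoretic Statistics and Safe Anytime-Valid Inference," *Statistical Science*, 38, 576–601.

Royen, T. (2014): "A Simple Proof of the Gaussian Correlation Conjecture Extended to Some Multivariate Gamma Distributions," *Far East Journal of Theoretical Statistics*, 48, 139–145.

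Schwartzstein, J. and A. Sunderam (2021): "Using Models to Persuade," *American Economic Review*, 111, 276–323.

Šidák, Z. (1967): "Rectangular Confidence Regions for the Means of Multivariate Normal Distributions," *Journal of the American Statistical Association*, 62, 626–633.

Spencer, J. (1985): "Six Standard Deviations Suffice," *Transactions of the American Mathematical Society*, 289, 679–706.

Ville, J. (1939): *Étude critique de la notion de collectif*, Gauthier-Villars.

# A Auxiliary Lemmas

Unnumbered constants $C,c>0$ are absolute and may change from line to line. I use three published results.

- **Ville's inequality.** A nonnegative supermartingale $M$ satisfies $\mathbb P(\sup_tM_t\ge x)\le\mathbb EM_0/x$.
- **Lyapunov's theorem.** Given finitely many atomless probability measures and a probability vector, there is a measurable partition whose cells have those probabilities under every one of the measures.
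- **Royen's inequality.** A centered Gaussian measure $\mu$ on $\mathbb R^n$ satisfies $\mu(E\cap E')\ge\mu(E)\mu(E')$ for closed symmetric convex sets $E,E'$.

Fix a horizon $T$ and put $\beta=1-1/\Lambda\in[\frac12,1)$. A *randomized path* is a product measure $p=p_1\otimes\dots\otimes p_T$ on outcomes. Coordinate $t$ is *free* if $p_t$ is not a point mass. A *form* is a function $W=w_0+\sum_tw_t(y_t)$, and $W(p)$ denotes its mean under $p$. The *test* generated by a finite list $\mathcal W$ of forms is

$$G(p)=\sum_{W\in\mathcal W}\big(\mathbb E_pe^W\big)^\beta .$$

Sums and positive multiples of tests are tests. Say that $G$ *dominates* a form $V$ if $V$ is pointwise at most some convex combination of forms in $\mathcal W$. In that case Jensen's inequality gives

$$e^{\beta V(p)}\le G(p)\quad\text{for every finitely supported }p. \tag{2}$$

**Lemma 2** (Rounding)**.** *Let $p$ be finitely supported. Let $G_1,\dots,G_r$ be tests with $G_i(p)\le1$, divided into $J$ groups, and put $m=\sum_iG_i(p)$. There is a randomized path $p'$, with $\operatorname{supp}p'_t\subseteq\operatorname{supp}p_t$ for all $t$, such that:*

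1. *$G_i(p')\le1$ for all $i$;*
2. *the sum of the tests in each group is no larger at $p'$ than at $p$;*
3. *$p'$ has at most $\Lambda(m+J)$ free coordinates.*

*Proof.* Write requirements 1 and 2 as constraints $g_j\le0$. Each $g_j$ is a test minus a constant. For $R>0$, let $x^R$ minimize the twice continuously differentiable function

$$P_R(x)=R\sum_j\max\{g_j(x),0\}^3-\sum_t|x_t|^2$$

over $\prod_t\Delta(\operatorname{supp}p_t)$. Since $P_R(x^R)\le P_R(p)\le0$, we have $g_j(x^R)\le(T/R)^{1/3}$. Hence $\sum_iG_i(x^R)\le m+o(1)$. For large $R$, at most $m$ tests exceed one, so at most $m+J$ constraints are violated at $x^R$.

Let $n$ be the number of free coordinates of $x^R$. In each of them choose two points of the support, and move mass $u_t$ from one to the other. This is feasible for all $u\in\mathbb R^n$ near zero. It multiplies $\mathbb Ee^W$ by $\prod_t(1+b_{W,t}u_t)$ for some vector $b_W$. The Hessian of $(\mathbb Ee^W)^\beta$ at $u=0$ is therefore a positive multiple of the quadratic form

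$$\beta^2(b_W\cdot u)^2-\beta\sum_tb_{W,t}^2u_t^2 .$$

Let $L$ be the subspace orthogonal to the gradients of the violated constraints, so that $\dim L\ge n-m-J$. On $L$, the Hessian of $P_R$ equals

$$\beta^2u^\top Bu-u^\top Du,\qquad D=\beta\operatorname{diag}(B)+4I,$$

where $B$ is a nonnegative combination of the matrices $b_Wb_W^\top$. This expression is nonnegative at a minimum. By the Courant–Fischer theorem, the positive semidefinite matrix $\beta^2D^{-1/2}BD^{-1/2}$ has at least $\dim L$ eigenvalues that are at least one. Its diagonal entries are at most $\beta$. Thus $n-m-J\le\beta n$, that is, $n\le\Lambda(m+J)$.

Take $p'$ to be a limit point of $x^R$ as $R\to\infty$. It satisfies all the constraints, and the number of free coordinates cannot increase in the limit. $\square$

**Lemma 3** (Partial sums)**.** *Under a product measure $p$, let $x_t,z_t$ be functions of $y_t$ for $t=1,\dots,n$. Suppose*

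$$x_t\le1,\quad z_t\ge0,\quad \mathbb Ex_t\le0,\quad \mathbb Ex_t^2\le20/n,\quad \mathbb E(e^{z_t}-1)\le20/n .$$

*There is a test $\Gamma$, involving only these coordinates, that dominates $\sum_{t\le r}(x_t+z_t)$ for every $0\le r\le n$ and satisfies $\Gamma(p)\le C_1$. The constant $C_1\ge1$ is absolute.*

*Proof.* Choose $J$ with $n<2^J\le2n$, and put $x_t=z_t=0$ for $t>n$. Let $b_j=2^{-j/2}$. Given $r$, let $r_j$ be $r$ rounded down to a multiple of $2^{J-j}$, so that $r_0=0$ and $r_J=r$. For $1\le j\le J$, put $I_j=(r_{j-1},\,r_{j-1}+2^{J-j+1}]$ and

$$U_j=\sum_{r_{j-1}<t\le r_j}x_t\mathbf 1\{x_t\le b_j\}+\sum_{t\in I_j}x_t\mathbf 1\{b_j<x_t\le b_{j-1}\}.$$

I claim that $\sum_{t\le r}x_t\le\sum_jU_j$. Take $t\in(r_{j-1},r_j]$. If $x_t\le b_j$, it appears in the first sum of $U_j$. Otherwise $x_t\in(b_i,b_{i-1}]$ for some $i\le j$, and $t\in(r_{i-1},r]\subseteq I_i$, so it appears in the second sum of $U_i$. All other terms on the right are nonnegative. This proves the claim.

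Write $3U_j/b_j=\sum_{t\in I_j}\xi_t$, where $\xi_t$ depends on $y_t$. Then $\xi_t\le3\sqrt2$. We have $\mathbb E[x_t\mathbf 1\{x_t\le b_j\}]\le0$ and $\mathbb E[x_t\mathbf 1\{x_t>b_j\}]\le\mathbb Ex_t^2/b_j$. Hence both $\mathbb E\xi_t$ and $\mathbb E\xi_t^2$ are at most $C2^j/n$. Since $e^\xi\le1+\xi+C\xi^2$ for $\xi\le3\sqrt2$,

$$\mathbb Ee^{\xi_t+z_t}\le\mathbb Ee^{\xi_t}+C\,\mathbb E(e^{z_t}-1)\le1+C2^j/n .$$

Put $Z=\sum_tz_t$. As $|I_j|\le4n2^{-j}$, independence gives $\mathbb Ee^{3U_j/b_j+Z}\le C$ and $\mathbb Ee^Z\le C$.

Let $\rho_j=b_j/3$ and $c_0=\sum_{j\ge1}4j\rho_j$, and note that $\sum_{j\ge1}\rho_j<1$. Let $\Gamma$ be generated by $Z+c_0$ and all the distinct forms $3U_j/b_j-4j+Z+c_0$. For a given $r$, put weight $\rho_j$ on the form of level $j$ and the remaining weight on $Z+c_0$. The combination is at least $\sum_jU_j+Z$, which proves domination.

Finally, $U_j$ depends on $r$ only through $r_j$, so level $j$ contributes at most $2^j$ forms. Since $\beta\ge\frac12$, we get $\Gamma(p)\le C(1+\sum_j2^je^{-2j})\le C_1$. $\square$

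**Lemma 4.** *Let $Q$ be the law of one outcome. Suppose $\mathbb E_Qe^f\le1$ and $f$ is not almost surely zero. Then $\mathbb E_Qe^{f/2}<1$. Moreover, there is a test $G_f$ that dominates $\beta S_t(f)$ for all $0\le t\le T$ and satisfies $G_f(Q^{\otimes T})\le C\Lambda$.*

*Proof.* Put $v=\mathbb E(e^{f/2}-1)^2\in(0,2]$. Expanding the square gives $\mathbb Ee^{f/2}\le1-v/2$. By convexity in the exponent,

$$\mathbb Ee^{\beta f}\le(2-2\beta)\mathbb Ee^{f/2}+(2\beta-1)\mathbb Ee^f\le1-v/\Lambda .$$

Let $x=\min\{e^f-1,1\}$ and $z=\max\{f-1,0\}$. Then $f\le x+z$ and $\mathbb Ex\le0$. Pointwise, $x^2\le6(e^{f/2}-1)^2$ and $e^z-1\le3(e^{f/2}-1)^2$.

Put $n=\lceil1/v\rceil$, so that $1\le nv\le3$. For each integer $i\ge0$ with $in\le T$, apply Lemma 3 to $\beta x(y_t)$ and $\beta z(y_t)$ on the block $in<t\le in+n$, setting terms beyond $T$ to zero. Add $\beta S_{in}(f)$ to each resulting form. Let $G_f$ be generated by the forms from all blocks. It dominates every $\beta S_t(f)$. By independence,

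$$G_f(Q^{\otimes T})\le C_1\sum_{i\ge0}(1-v/\Lambda)^{\beta in}\le C_1\sum_{i\ge0}e^{-i/(2\Lambda)}\le C\Lambda .\qquad\square$$

**Lemma 5** (Covering)**.** *Let $0<\eta\le1/3$, $\alpha>1$, and $\Lambda_0=2+\ln\alpha$. There are integers $n,D$ and a set of at most $C\alpha\Lambda_0^2/\eta^2$ vectors $g\in\{-1,1\}^D$ with the following property. For every sequence $i_1,\dots,i_n\in\{1,\dots,D\}$, some $g$ in the set satisfies*

$$\sum_{i=1}^Dg_i\le0\qquad\text{and}\qquad\prod_{s\le n}(1+\eta g_{i_s})>\alpha+1. \tag{3}$$

*Proof.* For a sign $g$, write $\ln(1+\eta g)=I+\lambda(g-\eta)$, where

$$I=\tfrac{1+\eta}2\ln(1+\eta)+\tfrac{1-\eta}2\ln(1-\eta)\in[\eta^2/2,\eta^2],\qquad \lambda=\tfrac12\ln\tfrac{1+\eta}{1-\eta}\le2\eta .$$

Put $n=\lceil(\ln(\alpha+1)+5)/I\rceil$. Then $5\le n\eta^2\le C\Lambda_0$ and $e^{nI}\le C\alpha$. The integer $D$ is chosen below.

Fix a sequence, and let $m_i$ be its number of visits to $i$. Let $V_1$ be the set of indices visited once and $V_2$ the set visited more than once. Their sizes satisfy $n_1+2n_2\le n$. Let $P$ be the uniform law on signs. Let $P'$ make the signs independent, with mean $\eta$ on $V_1\cup V_2$ and mean zero elsewhere. Define

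$$X_1=\sum_{V_1}(g_i-\eta),\qquad X_2=\sum_{V_2}(g_i-\eta),\qquad X_2'=\sum_{V_2}m_i(g_i-\eta).$$

Consider two independent events under $P'$.

The first is $|X_1|\le2/\eta$. By Stirling's formula for the binomial distribution, its probability is at least $c\min\{1,1/(\eta\sqrt{n_1})\}\ge c/\sqrt{\Lambda_0}$.

The second is that $X_2'\ge0$ and $X_2\le5\sqrt{n_2}$. It is certain if $n_2=0$. Otherwise, each $g_i-\eta$ has kurtosis at most $3$, so $X_2'$ does too. Hölder's inequality gives $(\mathbb E|X_2'|)^2\ge\mathbb EX_2'^2/3$. As $X_2'$ has mean zero, the Cauchy–Schwarz inequality then gives $P'(X_2'\ge0)\ge1/12$. By Chebyshev's inequality, the second event has probability at least $1/12-1/25$.

On both events, the logarithm of the product in (3) is $nI+\lambda(X_1+X_2')\ge nI-4>\ln(\alpha+1)$. Also, since $10\eta\sqrt{n_2}\le n_2I+50$,

$$\ln\frac{dP'}{dP}=(n_1+n_2)I+\lambda(X_1+X_2)\le(n_1+2n_2)I+54\le nI+54 .$$

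The sum of the visited signs is at most $\eta n+2/\eta+5\sqrt n\le C_2\sqrt{n\Lambda_0}$, for an absolute $C_2$.

Take $D=n+\lceil4C_2^2n\Lambda_0\rceil$. By the Paley–Zygmund inequality and symmetry, the unvisited signs sum to at most $-C_2\sqrt{n\Lambda_0}$ with probability at least $3/32$. This event is independent of the other two. Changing measure back to $P$, we find that (3) holds with $P$-probability at least $c/(\alpha\sqrt{\Lambda_0})$.

Condition (3) depends only on the vector $(m_i)$. There are $\binom{n+D-1}{n}\le(C\Lambda_0)^n$ such vectors. By a union bound, $C\alpha\sqrt{\Lambda_0}\,n\ln(C\Lambda_0)$ independent draws from $P$ cover all of them with positive probability. This number is at most $C\alpha\Lambda_0^2/\eta^2$. $\square$

# B Proofs of Results

## B.1 Proof of Lemma 1

Let $Q$ be the law of one outcome. Functions in $F_k$ that vanish almost surely contribute at most one to the weighted sum. Discard them, along with any list that becomes empty. We may assume that some function remains in $\mathcal H$ or in the $F_k$. For a finitely supported $p$, write $S_t(f;p)$ for the mean of $S_t(f)$, and define

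$$S^*(f;p)=\max_{0\le t\le T}S_t(f;p),\qquad \Phi_k(p)=\sum_{f\in F_k}\pi_k(f)e^{S^*(f;p)} .$$

**Step 1: Tests.** Let $\rho$ be twice the total number of functions in $\mathcal H$ and the $F_k$. With $g$ ranging over all these functions, define

$$G_0(p)=\sum_{h\in\mathcal H}\sum_{t=1}^T\big(H_1^{-1}\mathbb E_pe^{S_t(h)}\big)^\beta+\sum_g\big(\rho\,\mathbb E_pe^{S_T(g)/2}\big)^\beta .$$

At $Q^{\otimes T}$, the first sum is at most $H_1^{-1/2}\sum_h\sum_{t\ge1}(\mathbb Ee^h)^{t/2}$ for $H_1\ge1$. Choose $H_1$ to make this at most $1/4$, and put $H=2H_1$. Every $g$ has $\mathbb Ee^{g/2}<1$, so we can fix $T$ large enough that the second sum is at most $1/4$ as well.

With $G_f$ from Lemma 4, define

$$G_k=\sum_{f\in F_k}\big(8\pi_k(f)/\alpha\big)^{\beta^2}G_f .$$

If $G_k(p)\le1$, then (2) gives $\sum_f(8\pi_k(f)e^{S^*(f;p)}/\alpha)^{\beta^2}\le1$. Each term is at most one, so

$$G_k(p)\le1\ \Longrightarrow\ \Phi_k(p)\le\alpha/8. \tag{4}$$

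We have $\sum_f\pi_k(f)^{\beta^2}\le N^{1-\beta^2}$ and $(\alpha N)^{1-\beta^2}\le(\alpha N)^{2/\Lambda}\le e^2$. Therefore

$$G_k(Q^{\otimes T})\le C\Lambda/\alpha. \tag{5}$$

Let $Z(y)$ be the vector of all the values $g(y)$. The set $Y_0$ of outcomes for which $Z(y)$ lies in the support of the law of $Z$ has probability one. The mean of an integrable random vector lies in the convex hull of its values on any set of probability one. Hence there is a finitely supported $Q'$ on $Y_0$ that gives the same expectation as $Q$ to each of the finitely many functions $e^{w_t}$ in these tests. Start from the randomized path $(Q')^{\otimes T}$, at which all the tests keep their values.

**Step 2: Classes.** Put $\epsilon_*=c_1\Lambda^{-3/2}$, where $c_1\in(0,1)$ is a small absolute constant fixed in Steps 3 and 4. Class $0$ consists of the $k$ with $\epsilon_k>\epsilon_*/2$. For $j\ge1$, class $j$ consists of the $k$ with $2^{-j-1}\epsilon_*<\epsilon_k\le2^{-j}\epsilon_*$. Class $j$ has at most $4\kappa\Lambda^34^j/c_1^2$ members.

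Choose $C_0$ large in terms of $c_1$. By (5) and $\alpha\ge C_0\kappa\Lambda^4$, each $G_k$ then starts at or below one, and the tests of class $j$ sum to at most $4^j/2$. Moreover, class $j$ has at most $\alpha4^j$ members. Add $G_0$ to class $0$, whose tests now sum to at most one.

**Step 3: Rounding.** Let $L$ be the largest index of a nonempty class. We apply Lemma 2 in rounds $\ell=L,L-1,\dots,0$. In round $\ell$, classes $0,\dots,\ell$ form separate groups with their original tests. The classes $j>\ell$ form one further group, with new tests whose total value is at most $4^\ell$.

Lemma 2 preserves the bounds of Step 2 for as long as a class keeps its original tests. Thus in round $\ell$,

$$m+J\le\tfrac43\,4^\ell+4^\ell+\ell+2\le5\cdot4^\ell,$$

and at most $5\Lambda4^\ell$ coordinates are free afterward.

No new tests are needed in round $L$. Consider a round $\ell<L$, starting from a path $p$ with $n\le20\Lambda4^\ell$ free coordinates. If $n=0$, leave $p$ unchanged. Otherwise, take $k$ in class $j>\ell$ and put $\sigma=2\epsilon_k\sqrt n$. Then

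$$\sigma\le9c_12^{\ell-j}/\Lambda,$$

which is at most $\beta$ when $c_1$ is small.

For $f\in F_k$, apply Lemma 3 to the free coordinates in their natural order, with $x_t=(f(y_t)-\mathbb E_{p_t}f)/\sigma$ and $z_t=0$. Its hypotheses hold because $|x_t|\le n^{-1/2}$. Call the resulting test $\Gamma_f$. If the supports of $p'$ lie within those of $p$, then (2) gives

$$e^{\beta\Delta_f/\sigma}\le\Gamma_f(p'),\qquad\text{where }\Delta_f=\max_{0\le t\le T}\,[S_t(f;p')-S_t(f;p)] .$$

Let $\mu(f)=\pi_k(f)e^{S^*(f;p)}/\Phi_k(p)$, a probability vector on $F_k$. The new test for $k$ is

$$\frac1{C_1\alpha8^{j-\ell}}\sum_{f\in F_k}\mu(f)\Gamma_f .$$

Its value at $p$ is at most $1/(\alpha8^{j-\ell})\le1$. The total over all classes $j>\ell$ is at most $\sum_{j>\ell}4^j8^{\ell-j}=4^\ell$, as required.

Let $p'$ be the output of the round. The new test is at most one at $p'$, and $S^*(f;p')\le S^*(f;p)+\Delta_f$. Since $\sigma\le\beta$, Jensen's inequality gives

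$$\frac{\Phi_k(p')}{\Phi_k(p)}\le\sum_f\mu(f)e^{\Delta_f}\le\big(C_1\alpha8^{j-\ell}\big)^{\sigma/\beta}.$$

At the end of round $j$ we have $\Phi_k\le\alpha/8$ by (4). Over all later rounds, $\ln\Phi_k$ increases by at most

$$\sum_{i\ge1}\frac{18c_12^{-i}}{\Lambda}\,(\ln C_1+\Lambda+3i)\le Cc_1 .$$

This is at most $\frac12\ln2$ when $c_1$ is small.

**Step 4: A deterministic path.** At most $5\Lambda$ coordinates remain free. The sum of the class-$0$ tests is at most one, and it is concave in each $p_t$ separately. We can therefore replace the free coordinates, one at a time, by point masses in their supports without increasing this sum.

For $k$ in a class $j\ge1$, these replacements change each $S_t(f;p)$ by at most $10\Lambda\epsilon_k\le5c_1$. This too is at most $\frac12\ln2$ when $c_1$ is small.

We obtain outcomes $y_1^\circ,\dots,y_T^\circ\in Y_0$ at which $\Phi_k\le\alpha/4$ for all $k$ and $G_0\le1$. The last inequality implies $e^{S_t(h)}\le H_1$ for $t\le T$, and $e^{S_T(g)}\le\rho^{-2}$ for all $g$.

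**Step 5: Positive probability.** By the definition of $Y_0$, with positive probability $\|Z(y_t)-Z(y_t^\circ)\|_\infty\le(\ln2)/T$ for every $t\le T$. On this event and up to time $T$, all weighted sums are at most $\alpha/2$ and all $e^{S_t(h)}$ are at most $H$. In addition, $e^{S_T(g)}\le2\rho^{-2}\le1/\rho$ for all $g$.

Each $e^{S_t(g)}$ is a supermartingale, and there are $\rho/2$ of them. By Ville's inequality, with conditional probability at least $1/2$, none exceeds one after time $T$. Restoring the discarded functions adds at most one to each weighted sum, which leaves it at most $\alpha$. $\square$

## B.2 Proof of Theorem 1

Let $\hat a$ be a strict SCE and let $\hat\Omega$ be the set of parameters confirmed at $\hat a$. The optimal action correspondence is upper hemicontinuous (Ba, 2022, Lemma 7), and $\mathcal A$ is finite. Hence there is a belief $\hat\pi$ with support exactly $\hat\Omega$ such that $\hat a$ is uniquely optimal on a neighborhood of $\hat\pi$.

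Let $y_1,y_2,\dots$ be the i.i.d. outcomes that $\hat a$ would produce in each period. All densities and likelihoods below are evaluated at $\hat a$.

For $\omega\notin\hat\Omega$, the Cauchy–Schwarz inequality gives $\mathbb E(q^\theta(y|\omega)/q^*(y))^{1/2}<1$. Choose $\epsilon_0\in(0,1)$ so small that each function

$$h_\omega=\tfrac12\ln\frac{q^\theta(\cdot|\omega)}{q^*}+\frac{\epsilon_0}2,\qquad\omega\notin\hat\Omega,$$

satisfies $\mathbb Ee^{h_\omega}<1$. These functions form $\mathcal H$. Let $H$ be the corresponding constant of Lemma 1.

Let $\pi^\theta$ put mass $1-\zeta$ on $\hat\Omega$, in the proportions of $\hat\pi$, and spread mass $\zeta$ evenly over the other parameters. If there are none, take $\zeta=0$. Choose $\zeta\le1/(eH^2)$ so small that $\hat a$ is uniquely optimal at every belief $(1-\zeta')\hat\pi+\zeta'\pi'$ with $\zeta'\le2\zeta H^2$.

Now take any competitors, and form the lists $F_k$ as follows.

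- If $\theta^k$ is at distance greater than $\epsilon_0$, let $F_k$ contain $\ln(q^{\theta^k}(\cdot|\omega')/q^*)$ for all its parameters $\omega'$. Assign it the scale $1$ in Lemma 1.
- Otherwise, include only the $\omega'$ with $\phi(\omega')\in\hat\Omega$. Assign it a scale equal to its distance.

The weights are the competitor's prior probabilities. By (1), we may take $\kappa=K_{\rm eff}/\epsilon_0^2$. Put $C_\theta=4C_0/\epsilon_0^2$ and apply Lemma 1 with threshold $\alpha/4$.

On the resulting event,

$$\prod_{s\le t}\frac{q^\theta(y_s|\omega)}{q^*(y_s)}\le H^2e^{-\epsilon_0t}\qquad\text{for all }t\text{ and }\omega\notin\hat\Omega. \tag{6}$$

The incumbent's posterior keeps the proportions of $\hat\pi$ on $\hat\Omega$. By (6), it puts mass at most $2\zeta H^2$ elsewhere. So $\hat a$ is always uniquely optimal under $\theta$.

The parameters omitted from $F_k$ have total prior weight at most $e\zeta$. The likelihood of each is at most $e^{\epsilon_0t}$ times that of its counterpart. By (6), they contribute at most $e\zeta H^2\le1$ to $l_t^{\theta^k}/l_t^*$. Since $l_t^\theta/l_t^*\ge1-\zeta\ge\frac12$ and $\alpha\ge4$,

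$$l_t^{\theta^k}/l_t^\theta\le2(\alpha/4+1)\le\alpha .$$

By induction on $t$, the agent plays $\hat a$ and keeps $\theta$ in every period. $\square$

## B.3 Proofs of Theorem 2 and Proposition 1

Call a positive bounded function $\tau$ a *tilt* if it has mean one under every distribution predicted by $\theta$. A tilt defines a competitor with parameter set $\Omega^\theta\times\{0,1\}$. Parameter $(\omega,0)$ predicts $q^\theta(\cdot|a,\omega)$ and has prior $\pi^\theta(\omega)/\alpha$. Parameter $(\omega,1)$ predicts $\tau q^\theta(\cdot|a,\omega)$ and has prior $\pi^\theta(\omega)(1-1/\alpha)$. This competitor is within $\sup|\ln\tau|$ of $\theta$. Whatever the actions, its Bayes factor against $\theta$ is

$$\frac1\alpha+\Big(1-\frac1\alpha\Big)\prod_{s\le t}\tau(y_s).$$

This exceeds $\alpha$ exactly when $\prod_{s\le t}\tau(y_s)>\alpha+1$. It also never falls below $1/\alpha$. If all competitors have this form, the agent therefore never returns to $\theta$ after leaving it.

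*Proof of Theorem 2.* Let $k^*$ maximize $k\epsilon_k^2$, and apply Lemma 5 with $\eta=\epsilon_{k^*}/3$. If the constant in the theorem is large enough, the lemma provides at most $k^*$ sign vectors. By Lyapunov's theorem, partition the outcomes into cells $B_1,\dots,B_D$, each of probability $1/D$ under every distribution predicted by $\theta$.

For each sign vector $g$, with average $\bar g$, define the tilt

$$\tau(y)=\frac{1+\eta g_i}{1+\eta\bar g}\qquad\text{for }y\in B_i .$$

It satisfies $|\ln\tau|\le\ln\frac{1+\eta}{1-\eta}\le\epsilon_{k^*}$. Assign these tilts to competitors among the first $k^*$, and give all other competitors the tilt $1$. Whichever cells the first $n$ outcomes fall in, (3) holds for some $g$. For that $g$ we have $\bar g\le0$, so $\prod_{s\le n}\tau(y_s)>\alpha+1$. The agent has therefore left $\theta$ by the end of period $n$. $\square$

*Proof of Proposition 1.* By Lyapunov's theorem, choose disjoint sets $B_1,\dots,B_K$, each of probability $\eta/K$ under every distribution predicted by $\theta$. Choose $\xi>0$ with $K-(K-1)\xi>\alpha+1$. Let the $k$-th tilt equal $K-(K-1)\xi$ on $B_k$, equal $\xi$ on the other sets $B_j$, and equal one elsewhere. Since the true densities are positive and $\mathcal A$ is finite, some outcome almost surely falls in $\bigcup_kB_k$. The first such outcome triggers a permanent departure from $\theta$. $\square$

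## B.4 Proof of Theorem 3

Fix $\sqrt\alpha\le\alpha'<\alpha''<\alpha$, and put $s'=\max\{1-2/\alpha',\vartheta^N\}$. Take $\alpha'$ close enough to $\alpha$ that $(s')^K\ge s^K-\gamma/3$. Consider $K$ weighted lists as in Lemma 1, whose functions satisfy $\mathbb Ee^f=1$ and $|f|\le\epsilon$. I claim that, for small $\epsilon$ and uniformly over such lists,

$$\mathbb P\Big(\sum_{f\in F_k}\pi_k(f)e^{S_t(f)}\le\alpha''\text{ for all }t,k\Big)\ge(s')^K-\gamma/3. \tag{7}$$

**Gaussian bound.** Let $v_f$ be the variance of $f$. Let $(B_t(f))_f$ be a centered Gaussian random walk whose increments have the same covariance matrix as $(f(y_1))_f$. Let $E_k$ be the event that

$$\sum_{f\in F_k}\pi_k(f)e^{\pm B_t(f)-v_ft/2}\le\alpha'\qquad\text{for all }t\text{ and both signs.}$$

This event is symmetric and convex in the walk. Ville's inequality gives $\mathbb P(E_k)\ge1-2/\alpha'$.

Also, $E_k$ contains the intersection over $f\in F_k$ of the events $\{|B_t(f)|\le\frac12\ln\alpha+v_ft/2\text{ for all }t\}$. Each of these is symmetric and convex and has probability at least $\vartheta$. Apply Royen's inequality at finite horizons and pass to the limit. We obtain first $\mathbb P(E_k)\ge s'$, and then $\mathbb P(\bigcap_kE_k)\ge(s')^K$.

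**Approximation.** Suppose (7) fails along a sequence of lists with $\epsilon\to0$. Pass to a subsequence on which the sizes of the lists and the positions of the zero functions are constant. Zero functions contribute identically to both sums. For the others, $0<v_f\le\epsilon^2$ and $\mathbb Ef=-\frac12v_f(1+O(\epsilon))$.

Choose $\xi>0$ with $(1+\xi)\alpha'+\xi\le\alpha''$. For small $\epsilon$, a Taylor expansion gives $\mathbb Ee^{f/2}\le e^{-v_f/10}$. By Ville's inequality,

$$\mathbb P\big(e^{S_t(f)}>\xi\text{ for some }t\ge U/v_f\big)\le\xi^{-1/2}e^{-U/10}.$$

Fix $U$ so that the sum of these bounds over the at most $KN$ functions is below $\gamma/6$.

Now run each function on its own clock, $t=\lfloor u/v_f\rfloor$ for $u\in[0,U]$. By the functional central limit theorem for triangular arrays, each centered walk converges to Brownian motion. The vector of centered walks is therefore tight, and so is its Gaussian counterpart. Any finite linear combination of values of the centered walks is a sum of independent terms of size $O(\epsilon)$. It has the same variance as the corresponding Gaussian combination. By Lindeberg's theorem, the two vectors have the same limit law along a further subsequence. They can thus be coupled so that

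$$\max_f\ \max_{t\le U/v_f}\big|S_t(f)-B_t(f)+v_ft/2\big|\to0\quad\text{in probability.}$$

Consequently, on $\bigcap_kE_k$ and outside an event of probability $\gamma/6+o(1)$, every weighted sum is at most $(1+\xi)\alpha'+\xi$ at all times. This contradicts the failure of (7).

**The switcher.** Use a prior of the form in Section B.2, and take $\epsilon\le1$. Let $F_k$ consist of the log-likelihood ratios, against $q^*$, of the parameters of $\theta^k$ that are mapped into $\hat\Omega$.

For the incumbent and for each competitor, the remaining parameters contribute a nonnegative martingale to the likelihood ratio against $q^*$. Its initial value is at most $e\zeta$. Outside an event of probability $(K+1)e\sqrt\zeta$, all these contributions stay at or below $\sqrt\zeta$.

Choose $\zeta$ so small that this probability is at most $\gamma/3$, that $\hat a$ remains uniquely optimal under these bounds, and that $(\alpha''+\sqrt\zeta)/(1-\zeta)\le\alpha$. By (7), the agent then never switches with probability at least $s^K-\gamma$. $\square$

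## B.5 Proof of Proposition 2

Suppose $\sup_kk\epsilon_k^2<\infty$. In an admissible catalogue, the $k$-th largest distance is at most $\epsilon_k$. So $K_{\rm eff}$ is bounded uniformly over admissible catalogues. Since $\alpha/\Lambda^4\to\infty$ as $\alpha\to\infty$, Theorem 1 applies to all of them at one sufficiently large threshold.

If the supremum is infinite, then for every $\alpha$ some initial segment of $(\epsilon_k)$ satisfies the hypothesis of Theorem 2. At every prior, that theorem provides an admissible catalogue, with six parameters per entry, against which the model does not persist. $\square$
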